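# Multi-Server Private Linear Transformation over Large Fields: Nonlinear Protocols Can Beat All Linear Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants $L$ linear combinations of $D$ out of $K>D$ messages, which are replicated on $N\ge2$ non-colluding servers. No server may learn anything about which $D$ messages are involved. We study this problem when the coefficient matrix is a uniformly random MDS matrix over $\mathbb F_q$, in the limit $q\to\infty$. We give a protocol with perfect privacy and zero error whose download is asymptotically at most $L+\lceil (K-D)/N\rceil$ messages. For $K-D\le L$ this is within less than one message of a known converse bound. If also $N$ divides $K-D$, the limiting capacity is $L/(L+(K-D)/N)$.

The protocol is nonlinear, and in general this is unavoidable. If $N$ divides $K-D$, $L\ge K-D+3$, and $D-L$ is large enough in terms of $N$ and $K-D$, then $\mathbb F_q$-linear protocols of every message length stay bounded away from capacity. If $L$ is large compared with $N(K-D)$ and $D$ exceeds a large power of $L$, they download almost $L+K-D$ messages, as with a single server.

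## I. Introduction

Private Linear Transformation with joint privacy (JPLT) was introduced by Esmati, Heidarzadeh, and Sprintson [1]; see also [2]. A user applies an $L\times D$ matrix to $D$ of $K$ remotely stored messages and must hide the set of selected messages. The matrix need not be hidden. A typical use is a random projection of a secret set of features. The problem was posed for one or several servers, and [1] obtained the capacity $L/(K-D+L)$ for one server.

For $N$ non-colluding servers, Kazemi and Sprintson [3] proved an upper bound on the capacity, which for $K-D\le L$ reads
$$\frac{L}{L+(K-D)/N}.\tag{1}$$
The capacity is known for $L=1$ [3], [4], and (1) is attained for $L=D$ by multi-message private information retrieval [5]. Both [3] and [4] leave the range $1<L<D$ open. The general scheme of [4] has rate $(1+1/N+\dots+1/N^{K-D+L-1})^{-1}$. It therefore downloads at least $L/N$ messages beyond the demand, however small $K-D$ is. Schemes that also hide the coefficients are studied in [6], [7].

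All of these schemes are linear. Sun and Jafar [8] pointed out that the capacity results then known for private retrieval showed no advantage for nonlinear schemes, and they exhibited an advantage in storage instead. In network coding and index coding, linear codes are known to be insufficient [9], [10]. We show that they are also insufficient for JPLT, although the demand is linear and the storage is plain replication.

### A. Main Contributions

Call the download beyond the $L$ demanded messages the *overhead*. The following statements concern non-colluding servers, uniformly random MDS coefficients, and the limit $q\to\infty$.

First, we achieve overhead $\lceil (K-D)/N\rceil$. Hence (1) is the limiting capacity when $K-D\le L$ and $N\mid K-D$. In our protocol each server extracts one "digit" from every message and applies a random matrix to the digits. The wanted messages contribute different digits at different servers, while the unwanted messages align.

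Second, we prove a converse for linear protocols of arbitrary message length. It shows that they cannot approach (1) when $L\ge K-D+3$ and $D-L$ is large enough in terms of $N$ and $K-D$. For suitable parameters, their overhead exceeds the optimum by a factor arbitrarily close to $N$.

The digits use the monomial constellations of interference alignment [11], [12] and Ruzsa's covering argument [13]. They play the role that field traces play in the repair of Reed–Solomon codes [14]. The linear converse uses a maximal-rank argument going back to Flanders [15] and the monomial count behind Cartan's test [16]. We prove the forms of these tools that we need.

## II. Problem Setup

Fix integers $N\ge 2$ and $1\le L\le D<K$. Put $R=K-D$ and $\mathcal K=\{1,\dots,K\}$. Servers $0,\dots,N-1$ each store the messages $X_1,\dots,X_K$, which are independent and uniform in $\mathbb F_q^m$. Each message has entropy $\theta=m\log_2q$. The messages are the rows of a $K\times m$ matrix $X$, and $X_S$ denotes the rows indexed by $S$.

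Let $\mathscr V$ be the set of $L\times D$ matrices over $\mathbb F_q$ that are MDS, meaning that any $L$ columns are independent. We take $q$ large enough that $\mathscr V\ne\emptyset$. The *support* $W$ is a uniform $D$-subset of $\mathcal K$, the *coefficient matrix* $V$ is uniform in $\mathscr V$, and $W,V,X$ are independent. The columns $V_i$ of $V$ are indexed by $i\in W$. The *demand* is $Z=VX_W$.

From $W$, $V$, and private randomness, the user forms queries $Q=(Q_0,\dots,Q_{N-1})$. Server $n$ returns an answer $A_n$ that is a function of $Q_n$ and $X$. Write $A=(A_0,\dots,A_{N-1})$. A *JPLT protocol* satisfies two conditions.

- *Joint privacy:* for every $n$, the query $Q_n$ is independent of $W$.
- *Recoverability:* $H(Z\mid A,Q,W,V)=0$.

This is the model of [3]. The *rate* of a protocol is $L/(L+\Delta)$, where
$$\Delta=\frac1\theta\sum_n H(A_n)-L$$
is its *overhead*. A protocol is *linear* if each $A_n$ is an $\mathbb F_q$-linear function of $X$ for every value of $Q_n$. Linear protocols may randomize arbitrarily and may mix the $m$ symbol positions.

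Let $\Delta_q$ be the infimum of the overhead over all protocols and all $m$. Let $\Delta_q^{\rm lin}$ be the infimum over linear protocols. The *capacity* is $C_q=L/(L+\Delta_q)$. Limits in $q$ run over all prime powers, with the other parameters fixed. Implied constants never depend on $q$, $m$, or the protocol.

## III. A Necessary Condition for JPLT Protocols

Identify a linear functional of $X$ with its coefficient matrix $a\in\mathbb F_q^{K\times m}$, whose rows we denote by $a_i$. In a linear protocol, let $\mathcal A_n$ be the space of functionals that $A_n$ determines, and let $\mathcal A=\sum_n\mathcal A_n$. The functionals of the demand form the space
$$\mathcal U=\{a:\ \text{for some }\Psi\in\mathbb F_q^{L\times m},\ a_i=V_i^{\mathsf T}\Psi\text{ for }i\in W\text{ and }a_i=0\text{ for }i\notin W\},$$
which has dimension $Lm$.

**Lemma 1.** *In any JPLT protocol, the distribution of $(Q_n,A_n,X)$ is the same under every support. In a linear protocol with overhead $\Delta$, under every support, $\mathcal U\subseteq\mathcal A$ almost surely and*
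$$\mathbb E[\dim\mathcal A-Lm]\le\Delta m.\tag{2}$$

*Proof:* The first claim follows from joint privacy, because $X$ is independent of $(Q,W,V)$. A functional outside $\mathcal A$ is uniform given the answers, so recoverability forces $\mathcal U\subseteq\mathcal A$. Finally, $H(A_n)\ge H(A_n\mid Q_n)=\mathbb E[\dim\mathcal A_n]\log_2q$, and this expectation does not depend on the support. Summing over $n$ gives (2). ∎

## IV. Main Results

**Theorem 1.** *For $N\ge2$ non-colluding servers and a uniformly random MDS coefficient matrix,*
$$\frac{\min\{R,L\}}N\ \le\ \liminf_{q\to\infty}\Delta_q\ \le\ \limsup_{q\to\infty}\Delta_q\ \le\ \Big\lceil\frac RN\Big\rceil .$$
*In particular, if $K-D\le L$ and $N$ divides $K-D$, then*
$$\lim_{q\to\infty}C_q=\frac{L}{L+(K-D)/N}.$$

The lower bound on $\Delta_q$ is due to [3]; Section V-A gives a short direct proof. The upper bound is proved in Section VI and needs only $m=1$.

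**Theorem 2.** *In the same setting, linear protocols satisfy the following.*

*(a) Let $h\ge2$ be an integer and let $d=h^{h^2}$. If $R\le L$ and $D\ge L^d$, then*
$$\liminf_{q\to\infty}\Delta_q^{\rm lin}\ \ge\ \Big(1-\frac{3N}h\Big)\frac{RL}{L+N+(N-1)R}.$$

*(b) There is a constant $D_0=D_0(N,R)$ such that, if $L\ge R+3$ and $D-L\ge D_0$, then*
$$\liminf_{q\to\infty}\Delta_q^{\rm lin}>\frac RN.$$

**Corollary 1.** *Fix $N\ge2$ and $R=K-D\ge1$.*

*(i) If $N\mid R$, $L\ge R+3$, and $D-L\ge D_0(N,R)$, then for all large $q$ the rates of linear protocols fall short of $C_q$ by at least a positive constant.*

*(ii) For every $\delta>0$ there is a $c$ such that, if $L\ge c$ and $D\ge L^c$, then for all large $q$,*
$$\Delta_q^{\rm lin}\ge R-\delta\qquad\text{and}\qquad\Delta_q\le\lceil R/N\rceil+\delta .$$

Part (i) combines Theorems 1 and 2(b). Part (ii) combines Theorems 1 and 2(a), with $h$ and $L$ large.

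**Remark 1.** The single-server overhead in [1] is $R$. In the regime of Corollary 1(ii), extra servers are therefore almost useless to linear protocols, while nonlinear protocols divide the overhead by $N$, up to rounding.

The gap in rate can also be a constant. Take $N=2$ and $K-D=L/2$, where $L$ is a large multiple of $4$ and $D$ is a large power of $L$. The limiting capacity is $4/5$, and the bound on linear rates approaches $3/4$.

**Remark 2.** The results include prime fields. There every additive map is $\mathbb F_q$-linear, so the gain cannot be explained by linearity over a subfield.

**Remark 3.** Several cases remain open. If $R\le L$ and $N\nmid R$, Theorem 1 leaves a gap of less than one message. If $R>L$, it does not determine the capacity. The protocol does not resist collusion. It also needs very large fields, and we do not give an efficient way to compute its digits.

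## V. Proof of Converse

### A. Arbitrary Protocols

**Lemma 2.** *Every JPLT protocol has $\Delta\ge\min\{R,L\}/N$.*

*Proof:* Fix supports $W_1,W_2$ with $|W_2\setminus W_1|=\min\{R,L\}$. Let $H_j$ denote entropy conditioned on $W=W_j$. By Lemma 1, and because $X$ is independent of $(Q,W,V)$, the quantity
$$e_n=H_j(A_n\mid Q,V,X_{W_1})=H_j(A_n\mid Q_n,X_{W_1})$$
is the same for $j=1,2$.

Under $W_1$, the demand is recoverable and is a function of $(V,X_{W_1})$. Hence, for every $n$,
$$(L+\Delta)\theta\ge H_1(A\mid Q,V)=L\theta+H_1(A\mid Q,V,Z)\ge L\theta+e_n.$$
Under $W_2$, recoverability and the MDS property give
$$\sum_ne_n\ge H_2(A\mid Q,V,X_{W_1})\ge H_2(Z\mid Q,V,X_{W_1})=\min\{R,L\}\,\theta .$$
Thus $N\Delta\ge\min\{R,L\}$. ∎

### B. Spaces of Matrices at Generic Points

The linear converse rests on the following principle. If a server uses only certain symbols of one message, then most of its answer must use those same symbols of all messages. Lemma 3 is the algebraic form of this principle.

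Fix integers $\ell\ge1$, $h\ge2$, $d=h^{h^2}$, and $D'\ge\ell^d$. For $0\le c<\ell$, let $b_c$ be the number of monomials of degree $d$ in $x_{c+1},\dots,x_\ell$. Then $b_c\le\ell^d\le D'$.

Call $v_1,\dots,v_{D'}\in\mathbb F_q^\ell$ *generic* if, for every $c$, evaluating these $b_c$ monomials at any $b_c$ of the points gives an invertible matrix. Each determinant involved is a nonzero polynomial in the points, because distinct monomials are linearly independent. By the Schwartz–Zippel lemma, independent uniform points are generic with probability $1-O(1/q)$.

For a subspace $P\subseteq\mathbb F_q^{\ell\times m}$ and a vector $v$, define
$$v^{\mathsf T}P=\{v^{\mathsf T}\Phi:\Phi\in P\},$$
$$P[v]=\{\Phi\in P:\ v^{\mathsf T}\Phi=0\text{ and every row of }\Phi\text{ lies in }v^{\mathsf T}P\}.$$

**Lemma 3.** *If $v_1,\dots,v_{D'}$ are generic, then for every $m$ and every subspace $P\subseteq\mathbb F_q^{\ell\times m}$,*
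$$\frac1{D'}\sum_{i=1}^{D'}\Big(\dim P-\dim P[v_i]-\dim v_i^{\mathsf T}P\Big)\le\frac{3\ell m}h .$$

*Proof:* Extend scalars to the algebraic closure $\mathbb K$ of $\mathbb F_q$. This changes none of the dimensions. Neither does replacing $P$ by $MP$ and each $v_i$ by $M^{-\mathsf T}v_i$, for $M\in GL_\ell(\mathbb K)$.

For each $c$, the matrices $M$ that maximize the dimension of the projection of $MP$ onto its first $c$ rows form a nonempty Zariski-open set. This maximum is also the maximum over all $M$, invertible or not. The matrices $M$ that keep the points generic form another nonempty open set. These finitely many open sets intersect, so we may assume that the identity lies in all of them.

Let $P_c$ consist of the matrices in $P$ whose first $c$ rows vanish. Let $r_c$ be the dimension of the space of $(c+1)$th rows of $P_c$. Maximality for $c+1$ rows gives
$$\dim v^{\mathsf T}P_c\le r_c\qquad\text{for all }v\in\mathbb K^\ell.\tag{3}$$
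In particular, $m\ge r_0\ge\dots\ge r_{\ell-1}\ge0$. Put $g=\lfloor\ell/h^2\rfloor$, so that $hg\le\ell/h<\ell$. By telescoping, some $c\in\{0,g,\dots,(h-1)g\}$ satisfies
$$r_c-r_{c+g}\le m/h.$$
Fix this $c$, and put $u_i=\dim v_i^{\mathsf T}P_c$.

*The ranks $u_i$ are nearly maximal on average.* Let $\mathcal S$ be the span of all products $f(x)\,x^{\mathsf T}\Phi$, where $\Phi\in P_c$ and $f$ is a form of degree $d-1$ in $x_{c+1},\dots,x_\ell$. Its elements are $m$-tuples of forms of degree $d$ in these variables. Evaluation at any $b_c$ of the points is injective on $\mathcal S$, and the value at $v_i$ lies in $v_i^{\mathsf T}P_c$. Averaging over the choice of points gives
$$\dim\mathcal S\le\frac{b_c}{D'}\sum_iu_i.\tag{4}$$

Order monomials lexicographically, with $x_{c+1}>\dots>x_\ell$. Let $\mu$ be a monomial of degree $d$ whose variable of least index is $x_{j+1}$. For $\Phi\in P_j$, the element $(\mu/x_{j+1})\,x^{\mathsf T}\Phi$ of $\mathcal S$ equals $\mu$ times the $(j+1)$th row of $\Phi$, plus terms with smaller monomials. So $\mu$ contributes at least $r_j$ to $\dim\mathcal S$, and the contributions of different monomials add.

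This contribution is at least $r_{c+g}$ unless $\mu$ avoids $x_{c+1},\dots,x_{c+g+1}$. The fraction of monomials that avoid these variables is
$$\prod_{k=0}^{d-1}\Big(1-\frac{g+1}{\ell-c+k}\Big)\le\prod_{k=0}^{d-1}\Big(1-\frac1{h^2(k+1)}\Big)\le d^{-1/h^2}=\frac1h.$$
Thus $\dim\mathcal S\ge(1-1/h)\,b_c\,r_{c+g}$. Together with (4), this yields
$$\frac1{D'}\sum_i(r_c-u_i)\le\frac{2m}h.\tag{5}$$

*A nearly maximal rank forces $P[v_i]$ to be large.* Fix $i$. Let $Y=v_i^{\mathsf T}P_c$, and let $P'=\{\Phi\in P_c:v_i^{\mathsf T}\Phi=0\}$. Let $M_j:P'\to\mathbb K^m/Y$ send $\Phi$ to its $j$th row, and let $k_j$ be its rank.

Let $e_j$ be the $j$th unit vector. In bases adapted to $P'$ and $Y$, the map $\Phi\mapsto(v_i+\lambda e_j)^{\mathsf T}\Phi$ on $P_c$ has the block form
$$\begin{bmatrix}I_{u_i}+\lambda\,*&\lambda\,*\\ \lambda\,*&\lambda M_j\end{bmatrix},$$
where the stars denote constant matrices. Some minor of order $u_i+k_j$ has a nonzero coefficient at $\lambda^{k_j}$, so it is nonzero for some $\lambda\in\mathbb K$. By (3), $k_j\le r_c-u_i$.

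The common kernel of $M_1,\dots,M_\ell$ lies in $P[v_i]$. Therefore
$$\dim P-\dim P[v_i]\le cm+u_i+\ell(r_c-u_i).$$
Now use $c\le\ell/h$ and $u_i\le\dim v_i^{\mathsf T}P$, average over $i$, and apply (5). ∎

### C. Linear Protocols

**Lemma 4.** *Let $h\ge2$ be an integer and let $d=h^{h^2}$. Let $\ell\ge R$ be an integer such that either $\ell=L$ or $\ell\le L-R$. If $D-L+\ell\ge\ell^d$, then every linear protocol satisfies*
$$\Delta\ge\frac{R\,(L-3N\ell/h)}{NL+N-(N-1)(\ell-R)}-O(1/q).\tag{6}$$

*Proof:* Choose uniformly at random disjoint sets $T,S,\{z\},\{z'\}\subseteq\mathcal K$ with $|T|=L-\ell$ and $|S|=R-1$. Define
$$Y_n=\{a_z:\ a\in\mathcal A_n,\ a\text{ vanishes on }T\cup S\},$$
$$\mathcal B_n=\{a\in\mathcal A_n:\ a\text{ vanishes on }T\cup S\cup\{z\}\text{ and all its rows lie in }Y_n\}.$$
We write $\mathcal A|_I$ for the projection of $\mathcal A$ onto the rows in $I$.

In Experiment 1, run the protocol with support $\mathcal K\setminus(S\cup\{z\})$. In Experiment 2, run it with support $\mathcal K\setminus(S\cup\{z'\})$. By Lemma 1, $\mathcal A_n$ is independent of $(T,S,z,z')$ and has the same distribution in both experiments. Hence every function of $(\mathcal A_n,T,S,z)$ has the same expectation in both.

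*Experiment 1.* Put $\overline W=S\cup\{z\}$ and $Y=\sum_nY_n$, and let $y=\mathbb E[\dim Y]/m$.

Given $T$, $\overline W$, and the queries, the index $z$ is uniform in $\overline W$. For each of its $R$ possible values, $\mathcal A|_{\overline W}$ contains a copy of the corresponding space $Y$ supported on row $z$. These copies are independent. Moreover, $\mathcal U\subseteq\mathcal A$ vanishes on $\overline W$. By (2),
$$Rym\le\mathbb E\dim\mathcal A|_{\overline W}\le\Delta m.\tag{7}$$

Let $\mathcal N$ be the space of all matrices that vanish on $T\cup\overline W$ and have all rows in $Y$. Let $\phi$ be the quotient map by $\mathcal N$. Since $V$ is MDS, $\dim(\mathcal U\cap\mathcal N)=\ell\dim Y$. Projection onto $\overline W$ factors through $\phi$ and annihilates $\mathcal U$. Hence
$$\dim\phi(\mathcal A)\ge Lm-\ell\dim Y+\dim\mathcal A|_{\overline W}.$$
On the other hand, $\mathcal B_n\subseteq\mathcal N$, so $\dim\phi(\mathcal A)\le\sum_n(\dim\mathcal A_n-\dim\mathcal B_n)$. Taking expectations and using (7),
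$$(L-\ell y+Ry)\,m\le\sum_n\mathbb E[\dim\mathcal A_n-\dim\mathcal B_n].\tag{8}$$

Han's inequality [17], applied to a uniform element of $\mathcal A_n$, says that the average of $\dim\mathcal A_n|_I/k$ over all $k$-sets $I$ is nonincreasing in $k$. Either $T$ is empty or $|T|\ge R$. So (7) gives
$$\mathbb E\dim\mathcal A_n|_T\le\frac{L-\ell}R\,\mathbb E\dim\mathcal A_n|_{\overline W}\le\frac{L-\ell}R\,\Delta m.\tag{9}$$

*Experiment 2.* Now the support $W$ contains $T$ and $z$. Let $\mathcal P$ consist of the elements of $\mathcal A_n\cap\mathcal U$ that vanish on $T$. Since $\mathcal A_n+\mathcal U\subseteq\mathcal A$,
$$\dim\mathcal A_n-\dim\mathcal P\le(\dim\mathcal A-Lm)+\dim\mathcal A_n|_T.\tag{10}$$

Choose an $\ell\times L$ matrix $\Theta$ of rank $\ell$ that annihilates the columns $V_i$, $i\in T$, and depends only on them. Put $v_i=\Theta V_i$ for the $D'=D-L+\ell$ indices $i\in W\setminus T$. For a uniformly random $L\times D$ matrix, these points would be independent and uniform. Such a matrix is MDS with probability $1-O(1/q)$. So the points are generic with probability $1-O(1/q)$ in our setting as well.

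Each $a\in\mathcal P$ has rows $a_i=v_i^{\mathsf T}\Phi$, $i\in W\setminus T$, for a unique $\Phi\in\mathbb F_q^{\ell\times m}$. Its other rows vanish. This identifies $\mathcal P$ with a subspace $P$, for which $v_z^{\mathsf T}P\subseteq Y_n$ and $P[v_z]\subseteq\mathcal B_n$.

Given $T,S,z',V$, and the queries, $z$ is uniform in $W\setminus T$. Apply Lemma 3 when the points are generic, and use $\dim P\le\ell m$ otherwise. This gives
$$\mathbb E[\dim\mathcal P-\dim\mathcal B_n]\le\mathbb E\dim Y_n+\frac{3\ell m}h+O(m/q).\tag{11}$$

*Combining the experiments.* Experiment 1 shows that $\mathbb E\dim Y_n\le ym$. Insert (2) and (9)–(11) into (8) to obtain
$$L-\frac{3N\ell}h-O(1/q)\le N\Delta+\frac{N(L-\ell)}R\,\Delta+(N+\ell-R)\,y.$$
Since $\ell\ge R$, and $y\le\Delta/R$ by (7), this implies (6). ∎

*Proof of Theorem 2:* Part (a) is Lemma 4 with $\ell=L$.

For part (b), let $h=3N^2(2R+3)+1$, $d=h^{h^2}$, and $D_0=(2R+3)^d$. Take $\ell=R+3$ if $L\ge2R+3$, and $\ell=L$ otherwise. Then $R+3\le\ell\le2R+3$, and Lemma 4 applies. The numerator in (6) exceeds $R(L-1/N)$. The denominator is positive and at most $NL-(2N-3)\le NL-1$. The ratio therefore exceeds $R/N$. ∎

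## VI. Achievability Scheme

We now present the *Digit Alignment protocol*. Take $m=1$ and set
$$E=\lceil R/N\rceil,\qquad J=L+E,\qquad K'=D+NE.$$
Append the public dummy messages $X_i=0$ for $K<i\le K'$. Fix $0<\varepsilon<1$.

### A. Digit Maps

Let $G\in\mathbb F_q^{J\times K'}$ and $s\in\mathbb F_q^\times$. A *digit map* for $(G,s)$ is a function $\pi:\mathbb F_q\to\mathbb F_q$ with two properties.

- **(D1)** The set $\Sigma$ of all sums $\sum_{i=1}^{K'}t_i\pi(x_i)$, where each $t_i$ is an entry of $G$ and each $x_i\in\mathbb F_q$, has at most $q^{1/N+\varepsilon}$ elements.
- **(D2)** The *carry* $\kappa(x)=x-\sum_{n=0}^{N-1}s^n\pi(s^{-n}x)$ takes at most $q^\varepsilon$ values.

These conditions depend on $G$ only through the set of its entries. Informally, they let us treat the entries of $G$ as if they lay in a subfield of order $q^{1/N}$, even when no such subfield exists.

**Lemma 5.** *A uniformly random pair $(G,s)$ has a digit map with probability tending to $1$ as $q\to\infty$.*

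*Proof:* Let $t_1,\dots,t_k$ be the $k=JK'$ entries of $G$, and put $t_0=s^N$. Let $\eta=\varepsilon/(3N)$. Fix a positive integer $r$ with $(r+1)^{k+1}\le(1+\eta)r^{k+1}$. Put $\mu=r^{k+1}$ and $\beta=q^{(1-\eta)/(N\mu)}$.

We first construct a set $B\subseteq\mathbb F_q$ such that
$$0\in B=-B,\qquad\beta/3\le|B|\le\beta,\qquad|cB|\le c|B|\quad(c\ge1),$$
where $cB$ is the $c$-fold sumset. Let $p$ be the characteristic, and choose $j$ with $p^j\le\beta<p^{j+1}$. Let $2b+1$ be the largest odd integer not exceeding $\beta/p^j$. Take a $j$-dimensional $\mathbb F_p$-subspace $B_0$ and an element $\omega\notin B_0$. Then $B=B_0+\{-b,\dots,b\}\,\omega$ has the required properties.

For positive integers $r'$ and $c$, define
$$\Gamma(r',c)=\Big\{\sum_{\alpha\in\{0,\dots,r'-1\}^{k+1}}b_\alpha\,t_0^{\alpha_0}\cdots t_k^{\alpha_k}:\ b_\alpha\in cB\Big\}.$$
For fixed $c$,
$$|\Gamma(r+1,c)|\le(c\beta)^{(1+\eta)\mu}=O(q^{1/N}).\tag{12}$$

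*Unique expansions.* Consider the map $B^{N\mu}\to\mathbb F_q$ given by
$$(b_{n,\alpha})\mapsto\sum_{n=0}^{N-1}s^n\sum_{\alpha\in\{0,\dots,r-1\}^{k+1}}b_{n,\alpha}\,t_0^{\alpha_0}\cdots t_k^{\alpha_k}.$$
The monomials that occur here are distinct as monomials in $s,t_1,\dots,t_k$. A collision therefore makes one of at most $(2\beta)^{N\mu}=O(q^{1-\eta})$ nonzero polynomials of bounded degree vanish. Each vanishes with probability $O(1/q)$. So the map is injective with probability $1-O(q^{-\eta})$. Assume that it is. Its image $I$ then has size at least $(\beta/3)^{N\mu}=\Omega(q^{1-\eta})$.

*Covering.* Let $F$ be a maximal set such that the translates $\tau+I$, $\tau\in F$, are disjoint. Then $|F|=O(q^\eta)$, and maximality gives $\mathbb F_q=F+I-I$. For each $x\in\mathbb F_q$, fix an expansion
$$x=\tau(x)+\sum_{j=0}^{N-1}s^j\delta_j(x),\qquad\tau(x)\in F,\quad\delta_j(x)\in\Gamma(r,2).\tag{13}$$
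Set $\pi=\delta_0$. Then $\Sigma\subseteq\Gamma(r+1,2K')$, so (12) gives (D1) for large $q$.

*The carry.* Fix $1\le n<N$. Multiply the expansion of $s^{-n}x$ by $s^n$ and use $s^N=t_0$. This gives
$$x=s^n\tau(s^{-n}x)+\sum_{j=0}^{N-1}s^j\delta_j',\qquad\delta'_j\in\Gamma(r+1,2),\quad\delta'_n=\pi(s^{-n}x).$$
Put $\gamma_j=\delta_j(x)-\delta_j'\in\Gamma(r+1,4)$. The sum $\sum_js^j\gamma_j=s^n\tau(s^{-n}x)-\tau(x)$ takes $O(q^{2\eta})$ values.

For $u\in\mathbb F_q$, let $\mathcal F_u$ be the set of tuples $\gamma\in\Gamma(r+1,4)^N$ with $\sum_js^j\gamma_j=u$. The addition map
$$\mathcal F_u\times\Gamma(r,1)^N\to\Gamma(r+1,5)^N,\qquad(\gamma,\xi)\mapsto\gamma+\xi,$$
is injective. Indeed, $\gamma+\xi$ determines $\sum_js^j\xi_j$, which determines $\xi$ by uniqueness of expansions. By (12), $|\mathcal F_u|=O(q)/|I|=O(q^\eta)$.

Hence $\gamma_n=\delta_n(x)-\pi(s^{-n}x)$ takes $O(q^{3\eta})$ values. By (13),
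$$\kappa(x)=\tau(x)+\sum_{n=1}^{N-1}s^n\big(\delta_n(x)-\pi(s^{-n}x)\big).$$
So $\kappa$ takes $O(q^{(3N-2)\eta})$ values, which gives (D2) for large $q$. ∎

Call $(G,s)$ *good* if it has a digit map and the following holds. For every ordering $g'_1,\dots,g'_{K'}$ of the columns of $G$, the $J$ vectors
$$\sum_{j=0}^{N-1}s^jg'_{(b-1)N+j+1}\quad(1\le b\le E),\qquad g'_{NE+1},\dots,g'_{NE+L}\tag{14}$$
are independent.

The determinant of (14) is a nonzero polynomial of bounded degree, since these vectors can be specialized to the unit vectors. With Lemma 5, this shows that a uniform pair is good with probability $1-o(1)$.

Goodness is invariant under permutations of the columns of $G$. For a good pair, all parties use the first digit map in a fixed public ordering of functions. This map is also invariant under column permutations.

### B. The Protocol

**Step 1.** The user lists the $NE$ indices in $\{1,\dots,K'\}\setminus W$ in a fixed order as $z(b,j)$, where $1\le b\le E$ and $0\le j<N$. The user draws $s,\nu_1,\dots,\nu_{K'}\in\mathbb F_q^\times$ and columns $g_{z(b,j)}\in\mathbb F_q^J$, independently and uniformly, and forms
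$$f_b=\sum_{j=0}^{N-1}s^jg_{z(b,j)},\qquad1\le b\le E.$$

If the $f_b$ are independent, let $\Lambda$ be the $L\times J$ matrix in reduced row echelon form whose kernel is their span. For each $i\in W$, the user draws $g_i$ uniformly among the $q^E$ solutions of
$$\nu_i\Lambda g_i=V_i.\tag{15}$$
Let $G=[g_1,\dots,g_{K'}]$.

If the $f_b$ are dependent or $(G,s)$ is not good, the user sends the query "fallback" to all servers. Otherwise server $n$ receives $(G^{(n)},\nu^{(n)},s)$, defined as follows.

- For $i\in W$, set $g_i^{(n)}=g_i$ and $\nu_i^{(n)}=s^{-n}\nu_i$.
- For $i=z(b,a)$, write $a+n=j+Nw$ with $0\le j<N$ and $w\in\{0,1\}$. Set $g_i^{(n)}=g_{z(b,j)}$ and $\nu_i^{(n)}=s^{-Nw}\nu_i$.

Each $G^{(n)}$ is a column permutation of $G$, so all servers obtain the same digit map $\pi$. Server $0$ receives $(G,\nu,s)$ itself.

**Step 2.** On "fallback", server $0$ returns all messages and the other servers return nothing. Otherwise server $n$ returns
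$$y_n=\sum_{i=1}^{K'}g_i^{(n)}\,\pi\big(\nu_i^{(n)}X_i\big)\in\Sigma^J.$$
Put $x_i=\nu_iX_i$. Server $0$ also returns $\kappa(x_i)$ and $\kappa(s^{-1}x_i)$ for every $i$. Each value is sent as its position in $\Sigma$ or in the range of $\kappa$.

**Step 3.** On "fallback", the user computes the demand directly. Otherwise the user forms $c_i=\kappa(x_i)-s\,\kappa(s^{-1}x_i)$ and
$$\tilde y=\sum_{n=0}^{N-1}s^ny_n+\sum_{i\in W}g_i\,\kappa(x_i)-\sum_{b,a}s^{-a}c_{z(b,a)}\sum_{j<a}s^jg_{z(b,j)},$$
and outputs $\Lambda\tilde y$.

**Example 1.** The alignment is easiest to see when a true subfield is available. Let $N=R=2$ and $q=p^2$, where $p\equiv3\pmod4$ is prime. Let $s^2=-1$, and suppose that $G$ has entries in $\mathbb F_p$. Write $x=x'+sx''$ with $x',x''\in\mathbb F_p$, and take $\pi(x)=x'$. Then $\pi(s^{-1}x)=x''$ and $\kappa=0$.

If the unwanted indices are $1$ and $2$, the answers are
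$$y_0=\sum_{i\in W}g_ix_i'+g_1x_1'+g_2x_2',\qquad y_1=\sum_{i\in W}g_ix_i''+g_2x_1'-g_1x_2'.$$
Each consists of $L+1$ half-symbols, and
$$y_0+sy_1=\sum_{i\in W}g_ix_i+(g_1+sg_2)(x_1'-sx_2').$$
The two unwanted messages occupy the single direction $f_1=g_1+sg_2$, which $\Lambda$ removes.

In general, matrices $G$ over a subfield serve only a small fraction of the matrices $V$. Lemma 5 is what allows a uniformly random $V$.

**Lemma 6.** *The Digit Alignment protocol is a JPLT protocol. As $q\to\infty$, its overhead is at most $\lceil R/N\rceil+(NJ+2K')\varepsilon+o(1)$.*

*Proof: Recoverability.* The fallback case is clear. Otherwise, by the definition of $\kappa$, a wanted index $i\in W$ contributes $g_i(x_i-\kappa(x_i))$ to $\sum_ns^ny_n$.

The same definition gives $c_i=s^N\pi(s^{-N}x_i)-\pi(x_i)$. Let $i=z(b,a)$ be an unwanted index. As $n$ runs over the servers, the index $j$ in Step 1 takes each value in $\{0,\dots,N-1\}$ once, and $w=1$ exactly when $j<a$. Since $n=j+Nw-a$, the contribution of $i$ is
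$$s^{-a}\sum_js^jg_{z(b,j)}\,s^{Nw}\pi(s^{-Nw}x_i)=s^{-a}f_b\,\pi(x_i)+s^{-a}c_i\sum_{j<a}s^jg_{z(b,j)}.$$
Therefore
$$\tilde y=\sum_{i\in W}g_ix_i+\sum_bf_b\sum_as^{-a}\pi(x_{z(b,a)}).$$
Since $\Lambda f_b=0$, equation (15) gives $\Lambda\tilde y=\sum_{i\in W}V_iX_i=Z$.

*Joint privacy.* Fix $W$. Consider any triple $(G,\nu,s)$ with $(G,s)$ good and $\nu\in(\mathbb F_q^\times)^{K'}$. By (14), the vectors $f_1,\dots,f_E$ together with any $L$ columns $g_i$, $i\in W$, form a basis. So $\Lambda$ is defined, and the unique matrix $V$ satisfying (15) is MDS. Step 1 therefore produces this triple with probability
$$p_0=|\mathscr V|^{-1}\,(q-1)^{-K'-1}\,q^{-JNE}\,q^{-ED}.$$
This value depends neither on the triple nor on $W$.

For fixed $W$ and $n$, the map $(G,\nu,s)\mapsto(G^{(n)},\nu^{(n)},s)$ is a bijection of the set of such triples. Server $n$ thus sees each of them with probability $p_0$, and sees "fallback" with the remaining probability. Hence $Q_n$ is independent of $W$.

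*Overhead.* Let $\mathcal G$ be the set of good pairs. Since $JNE+ED=JK'-LD$, the probability of avoiding the fallback is
$$|\mathcal G|\,(q-1)^{K'}p_0=\frac{q^{LD}}{|\mathscr V|}\cdot\frac{|\mathcal G|}{(q-1)\,q^{JK'}}\ge1-o(1).$$

Outside the fallback, each $y_n$ is encoded in at most $J(1/N+\varepsilon)\log_2q$ bits of entropy, by (D1). The carries add at most $2K'\varepsilon\log_2q$, by (D2). Allowing one bit per server for the fallback indicator,
$$\sum_nH(A_n)\le N+\big(J+(NJ+2K')\varepsilon+K\cdot o(1)\big)\log_2q.$$
Dividing by $\theta=\log_2q$ and subtracting $L$ proves the claim. ∎

Since $\varepsilon$ is arbitrary, Lemma 6 gives $\limsup_{q\to\infty}\Delta_q\le\lceil R/N\rceil$. Together with Lemma 2, this proves Theorem 1.
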